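# EXACT ASYMPTOTIC RISK OF SHAPE-RESTRICTED SPLINE DENSITY ESTIMATORS, FROM FEW KNOTS TO MANY

Claude

*Autonomous unpublished manuscript*

*Abstract:* A decreasing, decreasing and convex, or unimodal density on $[0,1]$ can be estimated by least squares over a cone of splines of degree $p$. Meyer (2012) bounded the order of the error when the number $K$ of knots is of order $n^{1/(2p+3)}$. We determine the integrated squared error up to a factor $1+o(1)$, for every sequence $K\to\infty$ with $K\le n$. The knots are quantiles of a fixed positive continuous density, and $p\ge2$ ($p\ge3$ in the convex case). The true density has $p+1$ continuous derivatives and is not constant (not linear, in the convex case). It may have flat or linear pieces, and its mode may be unknown. The shape restriction leaves the leading bias unchanged and multiplies the local variance by a universal function of a signal-to-noise ratio. The risk levels off when $K$ passes the order $n^{1/3}$ ($n^{1/5}$ in the convex case). We also find the limit in probability of the normalized integrated squared error of the unsmoothed convex least-squares estimator, for twice continuously differentiable, non-linear densities on $[0,1]$.

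*Key words and phrases:* Cone projection, convex density, integrated squared error, knot selection, superadditivity, unimodal density.

## 1. Introduction and Background

The global error of the Grenander (1956) estimator of a decreasing density is well understood. Under strict monotonicity, Groeneboom, Hooghiemstra, and Lopuhaä (1999) and Kulikov and Lopuhaä (2005) obtained the limits of its normalized $L_1$ and $L_2$ errors, together with central limit theorems. Less is known under convexity. Groeneboom, Jongbloed, and Wellner (2001) found the pointwise limit law of the least-squares estimator. Global results, such as those of Guntuboyina and Sen (2015) and Chatterjee (2016) for regression, give the order of the risk but no constant.

Meyer (2012) obtained smooth estimates by minimizing the least-squares criterion over a cone of quadratic or cubic splines. Her Theorem 1 states that the $L_2$ error is $O_P(n^{-(p+1)/(2p+3)})$ when the number of knots is of order $n^{1/(2p+3)}$. The proof compares the estimator with the unconstrained fit. It assumes that the unconstrained population fit lies in the cone, which can fail where the restriction is not strict. It also uses the approximation order that corresponds to $p+1$ derivatives, although only two are listed among the assumptions. An unknown mode is handled through a preliminary estimate converging at rate $n^{-3/7}$. Meyer (2008, 2012) stressed that constrained fits are insensitive to the number of knots, but a comparison with the unconstrained fit cannot measure this.

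Penalized versions of the estimator were developed by Chen (2020) and Jing (2024), and Lebair and Shen (2015) gave uniform rates for constrained spline regression. Exact constants for unconstrained splines are due to Barrow and Smith (1978) and Agarwal and Studden (1980). For isotonic estimators from grouped or gridded data, Wright (1982) and Tang, Banerjee, and Kosorok (2012) showed that pointwise limit laws change when the number of cells passes $n^{1/3}$. We know of no exact expression for the global error of a shape-restricted spline when the constraints remain active.

Here we give such an expression. For smooth densities on a bounded interval and regularly placed knots, it covers every number of knots tending to infinity and not exceeding $n$. It supplies the constant in Meyer's rate and shows precisely what the restriction saves. It needs neither the assumption on the population fit nor an estimate of the mode.

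The cones are described in Section 2. The criterion and the function that governs the variance are defined in Section 3. The main theorem is in Section 4, and its consequences for the choice of knots are in Section 5. Proofs are in the Appendix.

## 2. Cones of Regression Splines

### 2.1. The three shapes

Given knots $0=t_0<\dots<t_K=1$, let $\mathcal G$ be the space of piecewise polynomials of degree at most $p$ with $p-1$ continuous derivatives. Its dimension is $K+p$. The cone $\mathcal C$ consists of the non-negative members of $\mathcal G$ with one of the following shapes, each of which has an *order* $k$:

- non-increasing, with $k=1$;
- non-increasing and convex, with $k=2$;
- unimodal, with the mode either prescribed or free, and $k=1$.

The mode need not be a knot. The degree is any fixed $p\ge k+1$; the estimators of Meyer (2012) have $p=k+1$.

### 2.2. Approximation within the cone

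For a knot interval $I$, let $\tilde I$ be the union of $I$ and the $4(p-k)^2+p$ knot intervals on each side of it, or as many as there are. Write $\operatorname{osc}_U g=\sup_U g-\inf_U g$.

**Lemma 1.** *Let $f\in C^r[0,1]$, $k\le r\le p$, be non-negative and have the shape of $\mathcal C$. For arbitrary knots there is a $g_*\in\mathcal C$ such that, on every knot interval $I$,*
$$0\le g_*-f\le|\tilde I|^r\operatorname{osc}_{\tilde I}f^{(r)}.$$

Estimates of this type go back to DeVore (1977) and Beatson (1981); see Kopotun, Leviatan, and Prymak (2008). We include a proof because we need a local version on the given knots that also covers unimodality.

## 3. Least-squares Criterion and the Variance Factor

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $[0,1]$, and let $\|\cdot\|$ be the $L_2$ norm. The estimator $\hat f$ is a measurable minimizer over $\mathcal C$ of
$$\psi(g)=\int g^2-\frac2n\sum_{i=1}^n g(X_i). \tag{3.1}$$
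Lemma 1 gives a finite-sample bound directly.

**Proposition 1.** *If $f$ is as in Lemma 1, then for arbitrary knots*
$$E\|\hat f-f\|^2\le2\sum_I|I|\,|\tilde I|^{2r}\big(\operatorname{osc}_{\tilde I}f^{(r)}\big)^2+8\|f\|_\infty\frac{K+p}{n}.$$

If $f^{(p)}$ is Lipschitz, the largest spacing is $O(1/K)$, and $K\asymp n^{1/(2p+3)}$, this is Meyer's rate in mean square.

The exact result involves a Gaussian version of (3.1). Let $W$ be a Brownian motion. For $\gamma\in[0,\infty]$, let $\mathcal U_N(\gamma)$ be the set of splines $u$ of degree $p$ on the line, with integer knots, that vanish outside $[0,N]$ and satisfy $u^{(k)}\ge-\gamma$. Define
$$F(\gamma)=\lim_{N\to\infty}\frac1N\,E\sup_{u\in\mathcal U_N(\gamma)}\Big\{2\int u\,dW-\int u^2\Big\},\qquad D(\gamma)=F(\gamma)-\gamma F'(\gamma). \tag{3.2}$$
These functions depend only on $k$ and $p$. Let $A_k$ be the limit in (3.2) when $\gamma=1$ and all $C^k$ functions are admitted in place of splines. Put $c_k=A_k(2k-1)/(2k+1)$.

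**Proposition 2.** *The limits exist, $0<A_k<\infty$, and $F$ is continuously differentiable on $(0,\infty)$. The function $D$ extends to a continuous non-decreasing function on $[0,\infty]$, with $D(0)=0$, $D(\infty)=1$, and $0<D<1$ in between. Moreover,*
$$D(\gamma)\le A_k\gamma^{2/(2k+1)}\ \text{ for all }\gamma,\qquad D(\gamma)\sim c_k\gamma^{2/(2k+1)}\ \text{ as }\gamma\to0.$$

## 4. Exact Rates of Convergence

We use the following assumptions.

**A1.** The density $f$ on $[0,1]$ has the shape of $\mathcal C$.

**A2.** The knots satisfy $\int_0^{t_j}\lambda=j/K$ for a fixed positive continuous density $\lambda$ on $[0,1]$. Also $K=K_n\to\infty$ and $K\le n$.

**A3.** Either (a) $f\in C^{p+1}[0,1]$, or (b) $f\in C^k[0,1]$ and $\liminf K/n^{1/(2k+1)}>0$.

**A4.** $f^{(k)}$ is not identically zero.

Let $b_p$ be the absolute value of the Bernoulli number of index $2p+2$, divided by $(2p+2)!$. Thus $b_2=1/30240$ and $b_3=1/1209600$. Define
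$$B_n=\frac{b_p}{K^{2p+2}}\int_0^1\frac{(f^{(p+1)})^2}{\lambda^{2p+2}},\qquad V_n=\frac Kn\int_0^1 f\lambda\;D\!\left(\frac{\sqrt n\,|f^{(k)}|}{\sqrt f\,(K\lambda)^{k+1/2}}\right). \tag{4.1}$$
We take $B_n=0$ if A3(a) does not hold, and the integrand of $V_n$ is zero where $f=0$.

**Theorem 1.** *Under* A1–A4,
$$E\left|\frac{\|\hat f-f\|^2}{B_n+V_n}-1\right|\to0.$$
*If $\psi$ is minimized over $\mathcal C$ subject to $\int g=1$, the corresponding ratio tends to one in probability.*

The term $B_n$ is the squared bias of the unconstrained spline. In $V_n$, a knot near $x$ costs $f(x)D/n$, where $D=1$ corresponds to an unconstrained fit. The argument of $D$ compares the slack in the constraint over one knot interval with the noise in that interval.

The proof does not require a description of the active constraints. We attach a weight to the quadratic term of the criterion and show that the optimal value is nearly additive over long blocks. The loss is then recovered by differentiating the limiting value with respect to the weight. Superadditive limits and differentiation of convex limits are standard tools in statistical mechanics (Ruelle (1969)). Chatterjee (2014) also identifies a constrained least-squares error through an auxiliary optimization.

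### 4.1. Flat pieces and unknown mode

No condition is placed on the set where $f^{(k)}=0$, apart from A4. Since $D(0)=0$, this set contributes nothing to the leading variance, even if it is nowhere dense and has positive measure.

The formula is the same for a prescribed mode and a free mode. Thus minimizing over all modes costs nothing to first order, even when the mode is not unique.

### 4.2. Estimators without knots

**Theorem 2.** *Let $f\in C^k[0,1]$ be a non-increasing density ($k=1$) or a non-increasing convex density ($k=2$), with $f^{(k)}\not\equiv0$. Let $\hat f$ minimize $\psi$ over all non-negative functions on $[0,1]$ with that shape. Then, in probability,*
$$n^{2k/(2k+1)}\|\hat f-f\|^2\to c_k\int_0^1 f^{2k/(2k+1)}|f^{(k)}|^{2/(2k+1)}. \tag{4.2}$$
*If $k=2$ and $f(1)=0$, this also holds for the least-squares estimator on $[0,\infty)$ of Groeneboom, Jongbloed, and Wellner* (2001), *with the norm taken over $[0,\infty)$.*

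The case $k=2$ appears to be new. For $k=1$, $\hat f$ is the Grenander estimator. Kulikov and Lopuhaä (2005, Theorem 1.1) found the limit $E(Y^2)\int(4f|f'|)^{2/3}$ when $f$ and $|f'|$ are bounded away from zero and $f''$ is bounded. Here $Y$ maximizes $W(y)-y^2$ for a two-sided Brownian motion. Comparison with (4.2) gives $c_1=4^{2/3}E(Y^2)\approx0.664$, using the numerical value in Groeneboom and Wellner (2001).

## 5. Knot Choices

Proposition 2 and dominated convergence give the two extreme forms of $V_n$.

**Corollary 1.** *Assume* A1–A4.

(i) *If $K/n^{1/(2k+1)}\to0$, then*
$$E\|\hat f-f\|^2\sim B_n+\frac Kn\int_{\{f^{(k)}\ne0\}}f\lambda .$$

(ii) *If $K/n^{1/(2k+1)}\to\infty$, then $n^{2k/(2k+1)}E\|\hat f-f\|^2$ tends to the right side of* (4.2), *whatever $\lambda$ and $p$ may be.*

Suppose that A3(a) holds and $f$ is not a polynomial of degree at most $p$. Then
$$B_n\asymp K^{-2p-2},\qquad V_n\asymp\min\{K/n,\ n^{-2k/(2k+1)}\}.$$
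Among the sequences in A2, Meyer's rate is therefore attained if and only if $K\asymp n^{1/(2p+3)}$. If $K\sim\theta n^{1/(2p+3)}$, then
$$n^{(2p+2)/(2p+3)}E\|\hat f-f\|^2\to\int_0^1\Big\{\frac{b_p(f^{(p+1)})^2}{(\theta\lambda)^{2p+2}}+\theta\lambda f\,1_{\{f^{(k)}\ne0\}}\Big\}.$$
Since $f^{(p+1)}=0$ almost everywhere on $\{f^{(k)}=0\}$, pointwise minimization shows that the infimum of this limit over $\theta$ and $\lambda$ is
$$\frac{2p+3}{2p+2}\{(2p+2)b_p\}^{1/(2p+3)}\int_0^1\big(f^{p+1}|f^{(p+1)}|\big)^{2/(2p+3)}.$$

Part (ii) quantifies the insensitivity to an excess of knots. For the decreasing estimator with equal spacings and $f(x)=2(1-x)$, the risk is asymptotic to $K/n$ when $K\ll n^{1/3}$. It is asymptotic to about $1.00\,n^{-2/3}$ throughout the range $n^{1/3}\ll K\le n$. The simulations for decreasing densities in Meyer (2012) start from five to seven knots with $n$ between 50 and 200. These numbers are comparable to $n^{1/3}$, which is the range where the whole function $D$ enters.

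## 6. Discussion

The results separate the effects of smoothing and of shape. With the optimal order of knots, the restriction saves variance only on flat or linear parts of the density. With knots of order $n^{1/(2k+1)}$, it saves a positive fraction of the variance wherever the density is positive. With more knots, the spline has the same first-order error as the unsmoothed estimator.

We have no closed form for $D$ or $c_2$. The theorems do not cover unbounded support or knots chosen from the data, and they give no limit law for the fluctuations of the loss.

## Appendix: Proofs

Constants $C$ may depend on $f$, $\lambda$, $p$, and the weight $\tau$ introduced below. Other dependence is shown by subscripts. We use standard facts on B-splines, quasi-interpolation, and Schoenberg's operator from de Boor (2001). Write $N_i$ for the B-splines, $\bar f$ for the $L_2$ projection of $f$ onto $\mathcal G$, and
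$$\nu_n(g)=n^{-1}\sum_i g(X_i)-\int gf.$$

### A.1. Proofs of Lemma 1 and Proposition 1

Put $u=f^{(k)}$ and $q=r-k$. For a closed interval $U\subset[0,1]$, let $\epsilon=|U|^q\operatorname{osc}_Uf^{(r)}$. Let $E_x$ be the interval of numbers that lie between $0$ and $u(x)$ and are within $\epsilon$ of $u(x)$. We first find a polynomial $P$ of degree at most $q$ with $P(x)\in E_x$ for all $x\in U$.

By Helly's theorem and compactness, it suffices to treat $q+2$ points $x_0<\dots<x_{q+1}$. Values $z_i$ at these points come from such a polynomial if and only if $\sum\omega_iz_i=0$, where $\omega_i=\prod_{j\ne i}(x_i-x_j)^{-1}$. The recursion and the mean value theorem for divided differences give
$$\Big|\sum_i\omega_iu(x_i)\Big|\le\frac{\operatorname{osc}_Uu^{(q)}}{x_{q+1}-x_0}\le\epsilon\min_i|\omega_i|.$$
Choose $z_i\in E_{x_i}$ to maximize $\omega_iz_i$, so that $\omega_i(z_i-u(x_i))\ge0$. If $|z_i-u(x_i)|=\epsilon$ for some $i$, the display gives $\sum\omega_iz_i\ge0$. Otherwise each $z_i$ maximizes $\omega_iz$ over the whole segment from $0$ to $u(x_i)$, and every term is non-negative. In the same way the minimum of the sum is non-positive. Hence the value zero is attained.

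Next we use Beatson (1982, Lemma 3.2), in the form given by Kopotun, Leviatan, and Prymak (2008, Lemma 3.4). Given two polynomials of degree at most $d\ge1$ and $2d^2$ consecutive knot intervals, there is a $C^{d-1}$ spline of degree $d$ that equals the first polynomial to the left of these intervals, equals the second to their right, and lies between the two on the intervals.

Take $d=p-k$, extend the knots beyond $1$, and put $s_j=t_{2d^2j}$ and $s_{-1}=0$. Let $P_j$ be the polynomial found above for $[s_{j-1},s_{j+1}]\cap[0,1]$. Join $P_j$ to $P_{j+1}$ over $[s_j,s_{j+1}]$. The result is a spline $v$ of degree $p-k$ lying between $0$ and $u$. It satisfies
$$|u-v|\le|\tilde I|^{q}\operatorname{osc}_{\tilde I}f^{(r)}$$
on the union $I'$ of $I$ and its $p$ neighbors on each side.

Let $f_1(x)=\int_0^xv$ if $k=1$, and $f_1(x)=\int_x^1(y-x)v(y)\,dy$ if $k=2$. Then $f_1\in\mathcal G$. Both $f_1$ and $f_2=f-f_1$ have the shape of $f$, with the same mode $m$, although they need not be non-negative. We set $g_*=f_1+\sum\alpha_iN_i$, with coefficients chosen as follows.

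If $k=1$, let $\alpha_i$ be the maximum of $f_2$ on the support $[t_i,t_{i+p+1}]$ of $N_i$, the end knots being repeated. Then $\alpha_i\ge\alpha_{i-1}$ when $t_i\le m$, and $\alpha_i\le\alpha_{i-1}$ when $t_{i+p}\ge m$. By the derivative formula, $\sum\alpha_iN_i$ is unimodal with mode $m$. This includes the decreasing case, where $m=0$.

If $k=2$, let $\sum\alpha_iN_i$ be Schoenberg's approximation to $f_2$. This operator is positive, reproduces linear functions, and preserves monotonicity and convexity.

In both cases
$$0\le\sum\alpha_iN_i-f_2\le|I'|^k\sup_{I'}|u-v|\quad\text{on }I.$$
For $k=2$ this follows by subtracting a tangent line. Lemma 1 is proved.

For Proposition 1, let $\Delta_n=\sup\{\nu_n(g):g\in\mathcal G,\ \|g\|=1\}$. Expansion in an orthonormal basis gives $E\Delta_n^2\le\|f\|_\infty(K+p)/n$. Since $\psi(g)=\|g-f\|^2-2\nu_n(g)-\|f\|^2$, every $g\in\mathcal C$ satisfies
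$$\|\hat f-f\|^2\le\|g-f\|^2+2\Delta_n(\|\hat f-f\|+\|g-f\|).$$
Thus
$$\|\hat f-f\|\le\|g-f\|+2\Delta_n, \tag{A.1}$$
and we take $g=g_*$. By orthogonality, (A.1) also holds with $\bar f$ in place of $f$. ∎

### A.2. The Gaussian problem and Proposition 2

We need three elementary facts.

First, let $u\in C^k$ vanish outside an interval of length $R$, and suppose $u^{(k)}\ge-\gamma$. Since $\int u^{(k)}=0$, the total variation of $u$ is at most $2\gamma R^k$.

Second, if $0<\gamma<\infty$, such a $u$ is a $C^k$ limit of splines obeying the same two conditions, on any sequence of knots with bounded mesh ratio and spacing tending to zero. To see this, contract the support slightly, multiply by a constant that makes the constraint strict, and quasi-interpolate.

Third, if $u^{(k)}\ge-\gamma$ on $[y-1,y+2]$, or if the same holds for $-u$, then
$$\sum_{r<k}\sup_{[y,y+1]}|u^{(r)}|+\int_y^{y+1}|u^{(k)}|\le C\big(\gamma+\|u\|_{L_2[y-1,y+2]}\big). \tag{A.2}$$
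This is the usual interior bound for the monotone or convex function $\pm u+\gamma(\cdot-y)^k/k!$. For splines whose spacings are bounded above and below, equivalence of norms gives (A.2) without any constraint and without the term $\gamma$, using a neighborhood of bounded length.

For a path $z$, put $\zeta_i=\sup_{i\le y\le i+1}|z(y)-z(i)|$. Integrate by parts on each unit interval, apply (A.2), and complete squares. For compactly supported $u$ and $\tau>0$, we obtain
$$2\int u\,dz-\tau\int u^2\le C\sum_i(1+\zeta_i^2), \tag{A.3}$$
where the sum is over the unit intervals meeting the support. This holds when $\gamma$ is bounded, and also for splines as just described.

For $\eta\ge0$ and $\sigma\ge0$, define
$$\mu(R)=E\sup_u\Big\{2\sigma\int u\,dW-\tau\int u^2\Big\}.$$
The supremum is over $C^k$ functions vanishing outside $[0,R]$ with $u^{(k)}\ge-\gamma$. If $\eta>0$, they must be splines of degree $p$ with knots in $\eta\mathbb Z$. If $\eta=0$, we require $\gamma<\infty$.

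Functions on adjacent intervals can be added. Hence $\mu$ is superadditive, along multiples of $\eta$ when $\eta>0$. By (A.3) and Fekete's lemma,
$$\Psi(\eta,\gamma,\sigma,\tau):=\lim_{R\to\infty}\mu(R)/R=\sup_R\mu(R)/R<\infty. \tag{A.4}$$
Brownian scaling gives
$$\Psi=\frac{\sigma^2}{\tau\eta}F\Big(\frac{\tau\gamma\eta^{k+1/2}}{\sigma}\Big)\quad(\eta>0),\qquad \Psi=\frac{\sigma^2}{\tau}A_k\Big(\frac{\tau\gamma}{\sigma}\Big)^{2/(2k+1)}\quad(\eta=0), \tag{A.5}$$
and $\Psi=0$ if $\sigma=0$. Small positive and negative multiples of a single bump show that $A_k>0$.

The objective is concave in $u$ and the constraint is jointly convex in $(u,\gamma)$. Thus $F$ is concave and non-decreasing, with $F(0)=0$. The objective is affine in $\tau$, so $F(\tau\gamma)/\tau$ is convex in $\tau$. These two properties order the one-sided derivatives of $F$ in opposite ways. Hence $F$ is differentiable on $(0,\infty)$, and concavity makes $F'$ continuous. As the intercept of a tangent to $F$, the function $D$ is non-decreasing and satisfies $0\le D\le F$.

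For $N>p$, the space $\mathcal U_N(\infty)$ has dimension $N-p$, which is also the expected supremum in (3.2). Interchanging the suprema over $N$ and $\gamma$ gives $F(\gamma)\uparrow F(\infty)=1$. Since $\gamma F'(\gamma)\le2\{F(\gamma)-F(\gamma/2)\}$, we also have $D(\gamma)\to1$.

Put $\eta=\gamma^{2/(2k+1)}$. Then $F(\gamma)/\eta=\Psi(\eta,1,1,1)\le A_k$. By (A.4), the second fact above, and Fatou's lemma, this ratio tends to $A_k$ as $\gamma\to0$. Consequently the concave functions $s\mapsto F(s\gamma)/\eta$ converge to $A_ks^{2/(2k+1)}$, and their derivatives converge too. This gives $D(\gamma)\sim c_k\gamma^{2/(2k+1)}$, and hence $D>0$ on $(0,\infty)$.

Finally, fix $\gamma<\infty$ and let $\tilde u$ be the maximizer over $\mathcal U_N(\infty)$. Imposing the constraint lowers the supremum by the squared distance from $\tilde u$ to $\mathcal U_N(\gamma)$. By equivalence of norms on each knot interval, this is at least a positive constant times
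$$\sum_{i=0}^{N-p-1}\{\tilde u^{(k)}(i+1/2)+\gamma\}_-^2 .$$
Each $\tilde u^{(k)}(i+1/2)$ is centered normal. Its variance is $\sup u^{(k)}(i+1/2)^2$ over unit vectors in $\mathcal U_N(\infty)$, which is bounded below by testing with the B-spline starting at $i$. The expected reduction is therefore at least a positive multiple of $N-p$. Hence $D(\gamma)\le F(\gamma)<1$. ∎

### A.3. Scaling and centering

It suffices to prove Theorem 1 along subsequences on which $K/n^{1/(2k+1)}\to\kappa\in[0,\infty]$. Put $h=1/K$ and
$$\ell=\begin{cases}h,&\kappa<\infty,\\ n^{-1/(2k+1)},&\kappa=\infty,\end{cases}\qquad T=\frac1\ell,\qquad a=\frac1{n\ell},\qquad\rho=(n\ell^{2k+1})^{1/2}.$$
Let $\eta(x)=1/\lambda(x)$ if $\kappa<\infty$, and $\eta(x)=0$ otherwise. Let $\Gamma(x)=|f^{(k)}(x)|\lim\rho$, with $0\cdot\infty=0$. Define
$$\Psi_x(\gamma,\tau)=\Psi\big(\eta(x),\gamma,f(x)^{1/2},\tau\big),\qquad\phi(\tau)=\int_0^1\Psi_x(\Gamma(x),\tau)\,dx .$$
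By (A.5), Proposition 2, and dominated convergence, $\phi$ is differentiable and
$$V_n/a\to-\phi'(1)\in(0,\infty). \tag{A.6}$$
Positivity uses A4. When $\kappa=\infty$, the limit is the right side of (4.2).

**Lemma 2.** *For large $n$ there is a non-random $g_0\in\mathcal C$ such that $g_0^{(k)}\to f^{(k)}$ uniformly and*
$$\|g_0-\bar f\|^2+\big|\,\|\bar f-f\|^2-B_n\big|=o(a+B_n).$$
*If $B_n=O(a)$, then for almost every $x$ and every $R$, $\rho|g_0^{(k)}|\to\Gamma(x)$ uniformly on $[x-R\ell,x+R\ell]$.*

*Proof.* A spline within $o(h^k)$ of $f$ in the supremum norm has $k$th derivative converging uniformly to $f^{(k)}$. This follows by subtracting a Taylor polynomial on each knot interval and applying Markov's inequality.

If $\kappa>0$, take $g_0=g_*$ from Lemma 1 with $r=k$. All the claims follow, because $h^{2k}=O(a)$, $B_n=o(a)$, and $\rho$ has a finite limit.

If $\kappa=0$, then A3(a) holds. If $f$ is a polynomial of degree at most $p$, take $g_0=f$; by A4, $f^{(k)}$ has finitely many zeros. Otherwise $B_n\asymp h^{2p+2}$, and we use two published results for $f\in C^{p+1}[0,1]$ and knots as in A2:

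- $\|\bar f-f\|^2\sim B_n$ (Barrow and Smith (1978));
- $\|\bar f-f\|_\infty\le Ch^{p+1}$, since the $L_2$ projection is bounded in the supremum norm under a bounded mesh ratio (de Boor (1976)).

Take $g_*$ from Lemma 1 with $r=p$. Let $O=\{x\in(0,1):f^{(k)}(x)\ne0\}$, and let $S\subset O$ be a finite union of closed intervals. Form $g_S$ by using the coefficients of $\bar f$ for the B-splines supported in $S$, and those of $g_*$ for the others.

Stability of the basis gives $\|g_S-f\|_\infty\le Ch^{p+1}$, with $C$ independent of $S$. For large $n$, $g_S^{(k)}$ therefore has the sign of $f^{(k)}$ on $S$. Since $g_S=g_*$ off $S$, we have $g_S\in\mathcal C$. Also $g_S=\bar f$ on $S$, except on a bounded number of knot intervals. Hence
$$\|g_S-\bar f\|^2=\|g_S-f\|^2-\|\bar f-f\|^2\le\int_{S^c}(g_*-f)^2+O(h^{2p+3}),$$
and Lemma 1 yields
$$\limsup h^{-2p-2}\|g_S-\bar f\|^2\le C\int_{S^c}(f^{(p+1)})^2 .$$
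By Rolle's theorem, $f^{(k)},\dots,f^{(p+1)}$ all vanish at each accumulation point of $O^c$, and thus almost everywhere on $O^c$. So the right side tends to zero as $S\uparrow O$. Let $S=S_n$ increase sufficiently slowly, keeping its distance from $O^c$ at least $h^{1/2}$, and put $g_0=g_{S_n}$.

The last claim is clear for $x\in O$. At an accumulation point $x$ of $O^c$, we have $g_0=g_*$ within any fixed multiple of $h$ from $x$. In that neighborhood, $g_*$ differs by $o(h^{p+1})$ from the Taylor polynomial of $f$ of degree $k-1$. Markov's inequality gives $g_0^{(k)}=o(h^{p+1-k})$. Finally, $\rho h^{p+1-k}=(nh^{2p+3})^{1/2}$ is bounded when $B_n=O(a)$. ∎

Assume until Section A.7 that $B_n=O(a)$. We treat Theorem 2 at the same time and call it the case $K=\infty$. There we take $\kappa=\infty$, $B_n=0$, and $g_0=\bar f=f$, and "spline" means any $C^k$ function. This does not change the suprema below, because a monotone or convex function can be approximated, in $L_2$ and at the observations, by smooth functions of the same shape.

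Define
$$\Phi_n(\tau)=\sup_{G\in\mathcal C}\big\{2\nu_n(G-g_0)-\tau\|G-g_0\|^2\big\}.$$

**Lemma 3.** *For each $\tau>0$, $\Phi_n(\tau)/a\to\phi(\tau)$ in $L_1$, or in probability if $K=\infty$. The same is true if $\mathcal C$ is replaced by $\mathcal C+\mathbb R$.*

The proof occupies Sections A.4–A.6. For $0\le y\le T$, set
$$u(y)=a^{-1/2}(G-g_0)(\ell y),\qquad Z(y)=(n/\ell)^{1/2}\,\nu_n(1_{[0,\ell y]}).$$
Then
$$\frac{\Phi_n(\tau)}a=\frac1T\sup_u\Big\{2\int u\,dZ-\tau\int u^2\Big\},\qquad u^{(k)}(y)=\rho\,(G-g_0)^{(k)}(\ell y). \tag{A.7}$$
Each observation contributes an atom of size $a^{1/2}$ to $dZ$.

From now on, $\zeta_i$ refers to $Z$. We have $E\zeta_i^4\le C$. Indeed, the count in a unit interval is binomial with mean $O(1/a)$, and conditionally on this count the Dvoretzky–Kiefer–Wolfowitz inequality applies.

### A.4. A single block

For an interval $J\subset(0,T)$ and a sign $s$, let $M(J,s,\gamma)$ be the supremum of $2\int u\,dZ-\tau\int u^2$ over splines on the rescaled knots that vanish outside $J$ and satisfy $su^{(k)}\ge-\gamma$. Put $M^*=M$ if $\kappa<\infty$. If $\kappa=\infty$, define $M^*$ in the same way using all $C^k$ functions. By (A.3),
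$$0\le M\le M^*,\qquad E(M^*)^2\le C|J|^2\quad(|J|\ge1). \tag{A.8}$$
This is uniform over all $\gamma$ if $\kappa<\infty$, and over bounded $\gamma$ otherwise.

**Lemma 4.** *Let $|J_n|=R$, and let $\ell J_n$ shrink to a point $x\in(0,1)$. Fix $\gamma>0$, finite if $\kappa=\infty$. Every limit point of $EM(J_n,s,\gamma)$ or $EM^*(J_n,s,\gamma)$ lies between $\mu(R-2\eta(x))$ and $\mu(R)$, where $\mu$ has parameters $\eta(x),\gamma,f(x)^{1/2},\tau$.*

*Proof.* Since $\ell\to0$, $n\ell\to\infty$, and $f$ is continuous, the increments of $Z$ on $J_n$ converge weakly, in the uniform metric, to those of $f(x)^{1/2}W$. The sign $s$ does not affect the limit, by symmetry. In view of (A.8), it suffices to identify the limits in distribution.

If $\kappa=\infty$, the admissible functions have uniformly bounded variation. Both suprema are therefore uniformly Lipschitz functions of the path. For a fixed path, the supremum over splines tends to the supremum over $C^k$ functions, by the second fact of Section A.2. The extended continuous mapping theorem gives the limit $\mu(R)$.

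If $\kappa<\infty$, pass to a subsequence on which $J_n$ contains a fixed number $N$ of complete knot intervals. Their lengths tend to $\eta(x)$, so $R-2\eta(x)\le N\eta(x)\le R$. After translation, the B-splines and their first $k$ derivatives converge uniformly, because $p>k$. The Gram matrices converge, and the linear terms converge in distribution.

For finite $\gamma$, the sets of admissible coefficients are uniformly bounded. For each $\epsilon>0$, the $n$th set and the limiting set eventually contain $1-\epsilon$ times each other. For $\gamma=\infty$ there is no constraint. In either case the maxima converge in distribution, and their means tend to $\mu(N\eta(x))$. ∎

### A.5. Lower bound in Lemma 3

Fix $R,H<\infty$ and use the blocks $J_j=[jR,(j+1)R]$ contained in $(0,T)$. Let $\gamma_j$ be the smaller of $H$ and $\min_{J_j}\rho|g_0^{(k)}(\ell y)|$. If $\gamma_j>0$, let $s_j$ be the sign of $g_0^{(k)}$ on the block and put $M_j=M(J_j,s_j,\gamma_j)$. Otherwise put $M_j=0$.

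Choose an admissible function on each block with $\gamma_j>0$, and let $u$ be their sum. The corresponding $G$ equals $g_0$ near $0$ and $1$. Its $k$th derivative has weakly the sign of $g_0^{(k)}$ on these blocks and equals $g_0^{(k)}$ elsewhere. Hence $G\in\mathcal C$, and
$$\Phi_n(\tau)/a\ge L_n:=T^{-1}\sum_jM_j .$$

We have $EL_n=\int_0^1R^{-1}EM_{j(x)}\,dx$, where $j(x)=\lfloor xT/R\rfloor$ and missing blocks contribute zero. By Lemmas 2 and 4 and Fatou's lemma,
$$\liminf EL_n\ge\int_0^1R^{-1}\mu(R-2\eta(x))\,dx,$$
where $\mu$ is evaluated at the level $\gamma=(1-\epsilon)\min\{\Gamma(x),H\}$, for any $\epsilon\in(0,1)$. By (A.4) and (A.5), this bound is arbitrarily close to $\phi(\tau)$ for large $R,H$ and small $\epsilon$.

The admissible functions are bounded by $2HR^k$. Replacing one observation therefore changes $\sum M_j$ by at most $C_{R,H}\,a^{1/2}$. The Efron–Stein inequality gives
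$$\operatorname{Var}L_n\le C_{R,H}\,na/T^2=C_{R,H}/T\to0.$$
It follows that
$$E\{\phi(\tau)-\Phi_n(\tau)/a\}_+\to0. \tag{A.9}$$

### A.6. Upper bound in Lemma 3

We now allow $G\in\mathcal C+\mathbb R$. Norms in this subsection are on the rescaled axis. Fix a small $\epsilon>0$, let $R$ be large, and put $w=R^{3/4}$.

Convolve the indicators of $[jR,(j+1)R]$ with a fixed smooth density rescaled to have support $[-w,w]$. This gives a partition of unity $\chi_j$ with $|\chi_j'|+|\chi_j''|\le C/w$. Redefine
$$J_j=[jR-2w,\ (j+1)R+2w].$$
Each point lies in at most two of these blocks.

*Cutting the function.* Write $u=\sum_ju_j$ as follows. If $\kappa=\infty$, put $u_j=\chi_ju$. If $\kappa<\infty$ and $u=\sum\alpha_iN_i$, put $u_j=\sum_i\chi_j(y_i)\alpha_iN_i$, where $y_i$ is a point in the support of the rescaled $N_i$.

In the latter case the spacings are bounded above and below. Local stability of the basis then gives
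$$|u_j^{(r)}(y)-\chi_j(y)u^{(r)}(y)|\le Cw^{-1}\|u\|_{L_2[y-C,y+C]},\qquad r=0,k. \tag{A.10}$$
In both cases $u_j$ vanishes outside $J_j$. Since $\sum\chi_j^2\le1$,
$$\sum_j\|u_j\|^2\le(1+C/w)^2\|u\|^2. \tag{A.11}$$

Call $j$ *regular* if $J_j\subset(0,T)$ and, in the unimodal case, $J_j$ does not contain a chosen rescaled mode of $G$. Only a bounded number of the remaining $u_j$ are non-zero.

*Regular blocks.* On such a block, $sG^{(k)}\ge0$ for one sign $s$. Define the non-random levels
$$\gamma_j^{\pm}=\rho\sup_{y\in J_j}\{\pm g_0^{(k)}(\ell y)\}_+ .$$
By (A.7), $su^{(k)}\ge-\gamma_j^s$ on $J_j$. If $\kappa<\infty$, apply (A.10). If $\kappa=\infty$, the levels are bounded, and we apply Leibniz's rule and (A.2). Either way,
$$su_j^{(k)}\ge-\gamma_j^s-\delta_j,\qquad\delta_j=Cw^{-1}\big(1+\|u\|_{L_2(J_j)}\big).$$
Thus $u_j/(1+\delta_j/\epsilon)$ is admissible at level $\gamma_j^s+\epsilon$.

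Let $\tau'=\tau-3\epsilon$. For $J_j\subset(0,T)$, redefine
$$M_j=M^*(J_j,+,\gamma_j^++\epsilon)+M^*(J_j,-,\gamma_j^-+\epsilon),$$
computed with weight $\tau'$. Put $M_j=0$ for other $j$. These variables do not depend on $G$. Since $1+\delta_j/\epsilon\ge1$,
$$2\int u_j\,dZ-\tau'\|u_j\|^2\le(1+\delta_j/\epsilon)M_j. \tag{A.12}$$

*The remaining blocks.* We claim that
$$\Big|\int u_j\,dZ\Big|\le C_R\,\Xi\,(1+\|u\|), \tag{A.13}$$
where $\Xi$ does not depend on $G$ or $j$, and $E\Xi^2=o(T)$. If $K=\infty$, the claim is restricted to an event $\Omega_n$ of probability tending to one. Otherwise $\Omega_n$ is the whole sample space.

If $\kappa<\infty$, integration by parts and equivalence of norms give (A.13) with $\Xi=\max_i\zeta_i$. The fourth-moment bound gives $E\Xi^2\le CT^{1/2}$.

If $\kappa=\infty$, put
$$\xi=\sup_J\frac{|\int_JdZ|}{(|J|+a)^{1/2}},$$
where the supremum is over all subintervals of $[0,T]$. On the original axis, apply Bernstein's inequality to the $O(n^2)$ intervals with endpoints in $n^{-1}\mathbb Z$, and bracket all other intervals by these. This gives $E\xi^2\le C\log^2n$.

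Let $P$ be the Taylor polynomial of $g_0$, of degree $k-1$, at a point of the block. On $J_j\cap[0,T]$, write $u=v_1+v_2$, where
$$v_1(y)=a^{-1/2}(G-P)(\ell y),\qquad v_2(y)=a^{-1/2}(P-g_0)(\ell y).$$
Since $\rho=1$, we have $|v_2|+|v_2'|\le C_R$. Thus $|\int\chi_jv_2\,dZ|\le C_R\xi$, and the $L_2$ norm $Q$ of $v_1$ on the block is at most $\|u\|+C_R$.

The function $v_1$ is unimodal or convex. Each set $\{\pm v_1>z\}$, $z>0$, is therefore a union of at most two intervals, of total length at most $\min\{2R,Q^2/z^2\}$. If $K\le n$, the rescaled spacings are at least a constant times $a$. So $|v_1|\le Ca^{-1/2}Q$ on the support of $\chi_j$. Integrating over level sets, and using the bounded variation of $\chi_j$, we obtain
$$\Big|\int\chi_jv_1\,dZ\Big|\le C\xi\int_0^{Ca^{-1/2}Q}\big\{\min(R^{1/2},Q/z)+a^{1/2}\big\}\,dz\le C_R\,\xi\,Q\log n .$$

If $K=\infty$, let $\Omega_n$ be the event that no rescaled observation lies within $a/\log n$ of $0$ or $T$. Then $P(\Omega_n^c)=O(1/\log n)$. On these two end intervals, $dZ=-a^{-1/2}f(\ell y)\,dy$, so they contribute at most $CQ$. Elsewhere on the support of $\chi_j$, monotonicity or convexity gives $|v_1|\le C(a/\log n)^{-1/2}Q$. The same integration over level sets applies.

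Thus (A.13) holds for $\kappa=\infty$ with $\Xi=1+\xi\log n$, and $E\Xi^2=O(\log^4n)=o(T)$.

*Summation.* For large $R$, (A.11) gives $\tau'\sum\|u_j\|^2\le(\tau-2\epsilon)\|u\|^2$. This leaves $2\epsilon\|u\|^2$ to absorb the errors. Use half of it in (A.13), and the other half in
$$\frac C{\epsilon w}\sum_j\|u\|_{L_2(J_j)}M_j\le\epsilon\|u\|^2+\frac C{\epsilon^3w^2}\sum_jM_j^2 .$$
Summing (A.12), we find that on $\Omega_n$,
$$\frac{T\Phi_n(\tau)}a\le\Big(1+\frac C{\epsilon w}\Big)\sum_jM_j+\frac C{\epsilon^3w^2}\sum_jM_j^2+C_{R,\epsilon}(1+\Xi^2). \tag{A.14}$$

By (A.8), the middle term has expectation at most $C\epsilon^{-3}TR^{-1/2}$. By Lemma 2, for almost every $x$, one of the levels $\gamma^\pm_{j(x)}$ tends to $\Gamma(x)$ and the other tends to zero. Lemma 4, (A.4), and the reverse Fatou lemma, justified by (A.8), give
$$\limsup\frac1T\sum_jEM_j\le\frac{R+4w}R\int_0^1\big\{\Psi_x(\Gamma(x)+2\epsilon,\tau')+\Psi_x(2\epsilon,\tau')\big\}\,dx .$$
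In (A.14), let $n\to\infty$, then $R\to\infty$, and then $\epsilon\to0$. By (A.5) and dominated convergence,
$$\limsup E\{1_{\Omega_n}\Phi_n(\tau)/a\}\le\phi(\tau).$$
Together with (A.9), this proves Lemma 3. ∎

### A.7. Proofs of Theorems 1 and 2

Pass to a further subsequence on which $B_n/a$ has a limit in $[0,\infty]$.

If the limit is infinite, then $\kappa=0$ and $a=K/n$. Lemma 2 and (A.1), centered at $\bar f$, give $E\|\hat f-\bar f\|^2=o(B_n)$.

If the limit is finite, define
$$\tilde\Phi_n(\tau)=\sup_{G\in\mathcal C}\big\{2\nu_n(G-g_0)-\tau\|G-\bar f\|^2\big\}.$$
By Lemma 2, for each $\epsilon\in(0,1)$ and uniformly in $G$,
$$(1-\epsilon)\|G-g_0\|^2-o(a)\le\|G-\bar f\|^2\le(1+\epsilon)\|G-g_0\|^2+o(a).$$
Since $\phi$ is continuous, Lemma 3 also holds for $\tilde\Phi_n$. The estimator attains $\tilde\Phi_n(1)$. Using it as a candidate at the weights $1\pm\epsilon$ gives
$$\frac{\tilde\Phi_n(1)-\tilde\Phi_n(1+\epsilon)}\epsilon\le\|\hat f-\bar f\|^2\le\frac{\tilde\Phi_n(1-\epsilon)-\tilde\Phi_n(1)}\epsilon. \tag{A.15}$$
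Divide by $a$, let $n\to\infty$, and then let $\epsilon\to0$. We obtain $\|\hat f-\bar f\|^2/a\to-\phi'(1)$ in $L_1$, or in probability if $K=\infty$.

In both cases, combine this with (A.6), Lemma 2, and
$$\|\hat f-f\|^2=\|\hat f-\bar f\|^2+\|\bar f-f\|^2.$$
This proves the first assertion of Theorem 1 and the limit (4.2).

For the estimator on $[0,\infty)$, use the norm on that half-line in $\Phi_n$. The extra term $-\tau\int_1^\infty G^2$ is non-positive, so the upper bound still holds. When $f(1)=0$, the functions constructed in Section A.5 remain convex after extension by zero. The lower bound therefore holds as well, and (A.15) completes the proof of Theorem 2.

It remains to impose the area constraint. Put $c=\int\hat f-1=\int(\hat f-\bar f)$. If $B_n/a\to\infty$, then $c^2=o_P(B_n)$. Otherwise, replacing $\hat f$ by $\hat f-c$ increases the objective in $\tilde\Phi_n(1)$ by $c^2$. The suprema over $\mathcal C$ and $\mathcal C+\mathbb R$ have the same limit, so $c^2=o_P(a)$.

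Since $\hat f$ minimizes $\psi$ along its own ray,
$$\psi\Big(\frac{\hat f}{1+c}\Big)-\psi(\hat f)=\frac{c^2}{(1+c)^2}\|\hat f\|^2=o_P(a+B_n).$$
The area-constrained estimator thus minimizes $\psi$ over $\mathcal C$ to within $o_P(a+B_n)$. The arguments for (A.1) and (A.15) apply to it with this additional error, which proves the second assertion of Theorem 1. ∎

## References

Agarwal, G. G. and Studden, W. J. (1980). Asymptotic integrated mean square error using least squares and bias minimizing splines. *Ann. Statist.* **8**, 1307-1325.

Barrow, D. L. and Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* **36**, 293-304.

Beatson, R. K. (1981). Convex approximation by splines. *SIAM J. Math. Anal.* **12**, 549-559.

Beatson, R. K. (1982). Restricted range approximation by splines and variational inequalities. *SIAM J. Numer. Anal.* **19**, 372-380.

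Chatterjee, Sabyasachi (2016). An improved global risk bound in concave regression. *Electron. J. Statist.* **10**, 1608-1629.

Chatterjee, Sourav (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340-2381.

Chen, X. (2020). *Penalized Unimodal Spline Density Estimate with Application to M-estimation.* Ph.D. dissertation, Colorado State University.

de Boor, C. (1976). A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. *Math. Comp.* **30**, 765-771.

de Boor, C. (2001). *A Practical Guide to Splines.* Revised edition. Springer, New York.

DeVore, R. A. (1977). Monotone approximation by splines. *SIAM J. Math. Anal.* **8**, 891-905.

Grenander, U. (1956). On the theory of mortality measurement, part II. *Skand. Aktuarietidskr.* **39**, 125-153.

Groeneboom, P., Hooghiemstra, G. and Lopuhaä, H. P. (1999). Asymptotic normality of the $L_1$ error of the Grenander estimator. *Ann. Statist.* **27**, 1316-1347.

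Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29**, 1653-1698.

Groeneboom, P. and Wellner, J. A. (2001). Computing Chernoff's distribution. *J. Comput. Graph. Statist.* **10**, 388-400.

Guntuboyina, A. and Sen, B. (2015). Global risk bounds and adaptation in univariate convex regression. *Probab. Theory Related Fields* **163**, 379-411.

Jing, H. (2024). *Applications of Least Squares Penalized Spline Density Estimator.* Ph.D. dissertation, Colorado State University.

Kopotun, K., Leviatan, D. and Prymak, A. V. (2008). Constrained spline smoothing. *SIAM J. Numer. Anal.* **46**, 1985-1997.

Kulikov, V. N. and Lopuhaä, H. P. (2005). Asymptotic normality of the $L_k$-error of the Grenander estimator. *Ann. Statist.* **33**, 2228-2255.

Lebair, T. M. and Shen, J. (2015). Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation. arXiv:1510.05314.

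Meyer, M. C. (2008). Inference using shape-restricted regression splines. *Ann. Appl. Statist.* **2**, 1013-1033.

Meyer, M. C. (2012). Nonparametric estimation of a smooth density with shape restrictions. *Statist. Sinica* **22**, 681-701.

Ruelle, D. (1969). *Statistical Mechanics: Rigorous Results.* Benjamin, New York.

Tang, R., Banerjee, M. and Kosorok, M. R. (2012). Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. *Ann. Statist.* **40**, 45-72.

Wright, F. T. (1982). Monotone regression estimates for grouped observations. *Ann. Statist.* **10**, 278-286.
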